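\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Optimal Approximation for Discrete R\'enyi Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a binary label $Y$ must be predicted from discrete features $\bX=(X_1,\ldots,X_d)$, and that only the pairwise marginals of $(\bX,Y)$ are known. The natural benchmark is the minimax error $e^*$ over all distributions with these marginals. Razaviyayn, Farnia and Tse showed that their R\'enyi classifier has worst case error at most $2e^*$, and that it can be computed by least squares under a \emph{separability} condition. They conjectured that the exact problem is NP-hard.

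Under the same condition, we lower the factor from $2$ to $5/4$ and prove that $5/4$ is optimal unless $\mathrm{P}=\mathrm{NP}$. More precisely, a new rounding of the least squares solution has worst case error at most $e^*(5-8e^*)/(4-6e^*)$, and improving this bound by any constant is NP-hard at every value of $e^*\in(0,1/2]$. The hardness holds for binary features and even when the data set behind the marginals is given, which proves the conjecture. Separability cannot be relaxed: if it is violated by an arbitrarily small constant, it is NP-hard to beat random guessing by a constant, even when $e^*=0$.
\end{abstract}

\section{Introduction}
The joint distribution of many categorical features has too many parameters to be estimated, while its pairwise marginals are easy to estimate and to share. One may therefore look for a classifier whose error is small under \emph{every} distribution with the observed marginals. Let $e^*$ be the smallest worst case error of a randomized classifier. The problem defining $e^*$ has exponentially many variables. How close to $e^*$ can an efficient algorithm get?

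Razaviyayn, Farnia and Tse \cite{rft} approached this question through the distribution that minimizes the Hirschfeld-Gebelein-R\'enyi (HGR) correlation between $\bX$ and $Y$. Their main theorem states that a randomized rule built from this distribution has worst case error at most $2e^*$. The theorem holds for any family of marginals. It yields an efficient algorithm for pairwise marginals that are \emph{separable}, meaning that the least squares fit of the label can be chosen to stay within the range of the label. Separability can be tested in polynomial time and holds on a set of positive measure \cite{frkt}.

In this work we answer the question exactly in that setting. The answer is the function
\begin{equation}\label{eq:Psi}
\Psi(e)\triangleq e\cdot\frac{5-8e}{4-6e}\;\le\;\min\Big\{\frac54\,e,\;\;e+\frac1{18}\Big\},\qquad 0\le e\le \frac12 .
\end{equation}
The factor two comes from bounding $e^*$ below by means of one fixed distribution. We use a bound that depends on the distribution under which our classifier is tested. If the classifier often errs there with high confidence, then a mixture of that distribution with a relabeled copy of it is hard for every classifier. Our contributions are the following.
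\begin{itemize}
\item A polynomial time classifier with worst case error at most $\Psi(e^*)\le\frac54e^*$ for separable pairwise marginals (Theorems~\ref{thm:54} and~\ref{thm:main}).
\item A proof that no polynomial time algorithm improves on $\Psi$ at any point unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This settles the hardness conjecture in \cite[Section~3]{rft}.
\item Two proofs that the restriction to separable marginals is needed. Without it, no pointwise rounding of the minimum HGR distribution beats the factor two (Theorem~\ref{thm:general}), and no polynomial time algorithm attains any finite factor unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:nonsep}).
\end{itemize}

\noindent{\bf Related Work:} Minimax classification from moments of continuous features was studied in \cite{mpm}. For discrete features, the Discrete Chebyshev Classifier \cite{dcc} minimizes a worst case hinge loss given marginals of the form $(X_i,X_j,Y)$. It loses a factor of two against deterministic rules and is tractable on trees. The closest work to ours is \cite{rft}, and we know of no later improvement of its factor. The rounding used there is also known in learning theory as a way to convert squared error into classification error \cite{kss,bfjkmr}. The relabeled distribution in our analysis is due to Farnia, Razaviyayn, Kannan and Tse \cite{frkt}.

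Later work minimizes the worst case 0--1 loss exactly, in other settings. The methods of \cite{asif,ft} fix the entire distribution of $\bX$ to be the empirical one, so their guarantees do not cover all distributions with the given marginals. Minimax risk classifiers \cite{mrc} allow general moment constraints, but their exact formulation has a constraint for each feature vector, which is exponentially many here.

On the side of hardness, deciding whether given pairwise marginals are consistent is NP-complete \cite{pitowsky}; see \cite{kmm} for a recent result on bounding the probability of a union. In our problem a consistent distribution is supplied, and the algorithm need not evaluate or certify the error of its classifier. Our reduction therefore goes through Selman's observation that choosing a satisfiable formula out of two is as hard as satisfiability \cite{selman}. It also uses two standard tools, secret sharing by parity and small pairwise independent sample spaces \cite{lw}.

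\section{Problem Formulation}
Let $\bX\in\mathcal X^d$ with $|\mathcal X|=m$, and let $Y\in\{-1,1\}$. We identify a randomized rule with its mean output $f:\mathcal X^d\to[-1,1]$, so that it predicts $1$ with probability $(1+f(\bx))/2$. For a nonempty compact convex class $\C$ of distributions, put
\[
e(f)\triangleq\max_{\pr\in\C}\frac{1-\E_\pr[Yf(\bX)]}{2},\qquad e^*\triangleq\min_f e(f).
\]
We call $\C$ a \emph{pairwise class} if it consists of all distributions with prescribed marginals of the pairs $(X_i,X_j)$ and $(X_i,Y)$.

A function is \emph{additive} if it has the form $\sum_i\zeta_i(x_i)$. For additive $u$ and $u'$, the moments $\E[uu']$ and $\E[Yu]$ are constant on a pairwise class. A \emph{least squares function} of the class is an additive $g$ minimizing $\E(Y-g)^2$, or equivalently one that satisfies
\begin{equation}\label{eq:normal}
\E\big[(Y-g(\bX))\,u(\bX)\big]=0\qquad\text{for all additive }u .
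\end{equation}
Let $\kappa(\C)$ be the smallest value of $\max_\bx|g(\bx)|$ over least squares functions $g$. The class is \emph{separable} if $\kappa(\C)\le1$. This is the condition $h(\pm\bz^*)\le\frac12$ of \cite[Theorem~3]{rft}, with the labels rescaled from $\pm\frac12$ to $\pm1$.

To compare with \cite{rft}, define
\begin{equation}\label{eq:theta}
\theta\triangleq\max_{\pr\in\C}\sum_{\bx}\frac{\pr(\bx,1)\,\pr(\bx,-1)}{\pr(\bx,1)+\pr(\bx,-1)}
=\frac14\max_{\pr\in\C}\;\min_{f}\;\E_\pr\big(Y-f(\bX)\big)^2,
\end{equation}
where $0/0=0$. When the law of $Y$ is fixed on $\C$, a maximizer $\widetilde\pr$ is a minimum HGR correlation distribution. In our notation, the R\'enyi classifier is $2\eta/(1+\eta^2)$ with $\eta(\bx)=\E_{\widetilde\pr}[Y\mid\bX=\bx]$, and \cite[Theorem~2]{rft} bounds its worst case error by $2\theta\le2e^*$.

\section{Worst Case Error Under Separability}\label{sec:upper}
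Throughout this section $\C$ is a separable pairwise class, $g$ is a least squares function with $|g|\le1$, and
\[
p\triangleq\E[g^2]=\E[Yg],\qquad\alpha\triangleq1-2e^*\in[0,1].
\]
The number $p$ can be computed from the marginals, whereas $\alpha$ is unknown to the algorithm.

Given $\pr\in\C$, let $\pr^g$ keep the law of $\bX$ and redraw the label so that $\E[Y\mid\bX]=g(\bX)$. Taking $u=\one\{x_i=k\}$ in \eqref{eq:normal} shows that $\pr^g\in\C$, as observed in \cite{frkt}. The inner minimum in \eqref{eq:theta} is at most $\E(Y-g)^2=1-p$, with equality at $\pr^g$. Hence $\theta=(1-p)/4$.

We round $g$ with the odd, $2$-Lipschitz function
\[
\phi(t)\triangleq\begin{cases}t\,(2-|t|)&\text{if }|t|\le1,\\ \operatorname{sign}(t)&\text{if }|t|>1.\end{cases}
\]
Both theorems of this section follow from one estimate.

\begin{lem}\label{lem:key}
We have $\alpha^2\le p\le\alpha$. If $\alpha<1$, then for every $v>0$ with $v^2p\le1$ and every $\pr\in\C$,
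\begin{equation}\label{eq:key}
\E_\pr\big[Y\phi(vg(\bX))\big]\;\ge\;(2v-v^2)\,p+v^2\,\frac{(\alpha-p)^2}{1-\alpha}.
\end{equation}
\end{lem}

\begin{proof}
All expectations are under $\pr$. The margin $S=Yg(\bX)$ satisfies $\E S=\E S^2=p$. Let $f^*$ be a minimax rule. Testing it on $\pr$ and on $\pr^g$ gives $\E[Yf^*]\ge\alpha$ and $\E[gf^*]\ge\alpha$. Therefore, for every $\tau\ge0$,
\begin{equation}\label{eq:mix}
(1+\tau)\alpha\;\le\;\E\big[f^*\cdot(g+\tau Y)\big]\;\le\;\E|S+\tau|.
\end{equation}
The choice $\tau=0$ gives $\alpha\le\sqrt p$. Since $g$ is itself a rule with $e(g)=(1-p)/2$, we also have $p\le\alpha$.

Now let $\alpha<1$ and take $\tau=\frac{\alpha-p}{2(1-\alpha)}$. Substituting $|S+\tau|=S+\tau+2(-S-\tau)_+$ in \eqref{eq:mix} yields
\begin{equation}\label{eq:tail}
\E(-S-\tau)_+\;\ge\;\frac{\alpha-p-\tau(1-\alpha)}2=\frac{\alpha-p}4 .
\end{equation}
From $p\ge\alpha^2$ we get $\tau\le\alpha/2\le\sqrt p/2$, so $\sigma\triangleq v\tau$ lies in $[0,\frac12]$. For every such $\sigma$ and all real $t$, we claim that
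\begin{equation}\label{eq:scalar}
\phi(t)-2t+t^2\;\ge\;8\sigma\,(-t-\sigma)_+ .
\end{equation}
For $t\ge0$ the left side is $(t-1)_+^2$ and the right side is zero. For $t=-x<0$ the left side equals $2x^2-(x-1)_+^2$, which is nonnegative. Subtracting $8\sigma(x-\sigma)$ from it leaves $2(x-2\sigma)^2-(x-1)_+^2$, which is also nonnegative because $2\sigma\le1$. This proves \eqref{eq:scalar}.

Since $\phi$ is odd, $Y\phi(vg)=\phi(vS)$. Setting $t=vS$ in \eqref{eq:scalar} and taking expectations gives
\[
\E\,\phi(vS)\ge(2v-v^2)p+8v^2\tau\,\E(-S-\tau)_+ ,
\]
and \eqref{eq:key} follows from \eqref{eq:tail}.
\end{proof}

The simplest choice, $v=1$, subtracts a square from the bound $2\theta$ of \cite{rft} and already gives the optimal factor.

\begin{thm}\label{thm:54}
For a separable pairwise class, $e(\phi\circ g)\le\frac54e^*$. More precisely, if $e^*>0$, then
\[
e(\phi\circ g)\;\le\;2\theta-\frac{(2\theta-e^*)^2}{e^*}\;=\;\frac54e^*-\frac{(2\theta-\frac32e^*)^2}{e^*}.
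\]
\end{thm}

\begin{proof}
If $e^*=0$, then $p=1$ by Lemma~\ref{lem:key}. Thus $Yg=1$ almost surely under each $\pr\in\C$, and the rule never errs. Otherwise, apply \eqref{eq:key} with $v=1$, $p=1-4\theta$ and $\alpha=1-2e^*$.
\end{proof}

When $e^*$ is not small, it pays to scale $g$ up before rounding. The best $v$ in \eqref{eq:key} depends on the unknown $\alpha$. However, one value computed from $p$ alone attains $\Psi$ for all $\alpha$ at once. Define
\begin{equation}\label{eq:rule}
\beta\triangleq\frac{p+\sqrt{p^2+8p}}4,\qquad v\triangleq\frac{2(1+\beta)}{1+3\beta},\qquad\widehat f(\bx)\triangleq\phi\big(v\,g(\bx)\big).
\end{equation}

\begin{thm}\label{thm:main}
For every separable pairwise class,
\[
e(\widehat f\,)\;\le\;\Psi(e^*)=e^*\cdot\frac{5-8e^*}{4-6e^*}.
\]
\end{thm}

\begin{proof}
If $\alpha=1$, then $p=\beta=v=1$ and Theorem~\ref{thm:54} applies, so assume $\alpha<1$. We have $\beta\in[0,1]$, $v\in[1,2]$ and $p=2\beta^2/(1+\beta)$. Moreover,
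\[
1-v^2p=\frac{1+6\beta+\beta^2-8\beta^3}{(1+3\beta)^2}\ge0,
\]
so Lemma~\ref{lem:key} applies. Let $\Lambda$ denote the right side of \eqref{eq:key}. The identities $vp=\beta(2-v)$ and $(1+\beta)(2-v)=2\beta v$ give
\[
(1-\alpha)\Lambda=v^2\alpha^2-\beta(4-v^2)\,\alpha+2\beta^2v(2-v).
\]
Comparing coefficients of powers of $\alpha$ and using $v(1+3\beta)=2(1+\beta)$, we obtain
\[
(1-\alpha)\big[(1+3\alpha)\Lambda-4\alpha^2\big]=(\alpha-\beta)^2\big[(3v^2+4)\,\alpha+2v(2-v)\big]\ge0 .
\]
Hence $e(\widehat f\,)\le\frac12(1-\Lambda)\le\frac12\big(1-\frac{4\alpha^2}{1+3\alpha}\big)=\Psi(e^*)$.
\end{proof}

The ratio $\Psi(e)/e$ is decreasing and tends to $5/4$ as $e\to0$. The difference $\Psi(e)-e=\frac{e(1-2e)}{4-6e}$ is largest at $e=1/3$, where it equals $1/18$. This gives the inequality in \eqref{eq:Psi}.

\section{Connection to the Minimum HGR Correlation Principle}
The theorem of \cite{rft} is stated for arbitrary classes, so it is natural to ask what rounding achieves in that generality. The function $\phi$ retains the factor two, and no other function does better.

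\begin{thm}\label{thm:general}
(a) Let $\C$ be any nonempty compact convex class, and let the rule $g$ minimize $\max_{\pr\in\C}\E_\pr(Y-g)^2$. Then $g=\E_{\widetilde\pr}[Y\mid\bX]$ on the support of every maximizer $\widetilde\pr$ of \eqref{eq:theta}, and
\[
e(\phi\circ g)\le2\theta\le2e^*(1-e^*).
\]
(b) For every $c<2$ there are a pairwise class and a maximizer $\widetilde\pr$ of \eqref{eq:theta} with the following property. Every rule $f$ that is a function of $\E_{\widetilde\pr}[Y\mid\bX]$ on the support of $\widetilde\pr$ has $e(f)>c\,e^*$.
\end{thm}

\begin{proof}
See Section~\ref{app:general} of the supplementary material.
\end{proof}

The last inequality in (a) is the argument of Cover and Hart \cite{ch}. On separable classes, \eqref{eq:mix} also sharpens the analysis of the original R\'enyi classifier. It comes close to the optimal factor but does not reach it.

\begin{thm}\label{thm:renyi}
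In the setting of Section~\ref{sec:upper}, the R\'enyi classifier $2g/(1+g^2)$ has worst case error at most $1.276\,e^*$. The constant cannot be replaced by one below $1.275$.
\end{thm}

\begin{proof}
See Section~\ref{app:renyi} of the supplementary material.
\end{proof}

\section{Computing the Classifier from Pairwise Marginals}
Write $g=\sum_i\zeta_i(x_i)$. Condition \eqref{eq:normal} is a system of $md$ linear equations in the values $\zeta_i(k)$, with coefficients given by the marginals. The bound $|g|\le1$ says that $\sum_i\max_k\zeta_i(k)\le1$ and $\sum_i\min_k\zeta_i(k)\ge-1$. One linear program with $O(md)$ variables and constraints therefore tests separability and finds $g$. This is the same function that the R\'enyi classifier requires, and the only extra work in \eqref{eq:rule} is to compute the scalar $v$. Rounding $v$ to $k$ binary places changes the error by at most $2^{-k}$. We add two remarks.

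\smallskip
\noindent{\bf Estimated marginals:} Suppose that the true class is separable and that an additive function $\widehat g$ is fitted to samples. By \eqref{eq:normal}, its excess squared loss $\Delta=\E(Y-\widehat g)^2-\E(Y-g)^2$ equals $\E_\pr(\widehat g-g)^2$ for every $\pr\in\C$. Since $\phi$ is $2$-Lipschitz,
\[
e(\phi\circ\widehat g)\le\tfrac54e^*+\sqrt\Delta .
\]
Thus any excess risk bound for linear regression carries over to the worst case error. The empirical marginals need not be separable.

\smallskip
\noindent{\bf Higher order marginals:} Section~\ref{sec:upper} uses only that $|g|\le1$, that $\pr^g\in\C$, and that $\E[Yg]=\E[g^2]$ is constant on $\C$. Suppose that $\C$ fixes the marginals of all sets of $2k$ features, and of all sets of $k$ features together with $Y$. Then Theorems~\ref{thm:54} and~\ref{thm:main} hold with additive functions replaced by sums of functions of $k$ features.

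\section{Hardness of Robust Classification}
A \emph{learner} is a polynomial time algorithm that receives a list of labeled points in $\{0,1\}^d\times\{-1,1\}$ and a test point $\bx$, and returns a rational number $f(\bx)\in[-1,1]$. It is evaluated on the pairwise class $\C$ defined by the empirical marginals of the list. In particular, $\C$ is nonempty and the learner knows one of its members. This definition covers any efficient method that reads only the marginals and outputs an efficiently computable rule.

\begin{thm}\label{thm:hard}
Fix $e_0\in(0,\frac12]$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no learner achieves $e(f)\le\Psi(e_0)-\epsilon$ on all separable inputs with $e^*\le e_0$. Consequently, neither of the constants $5/4$ and $1/18$ in \eqref{eq:Psi} can be improved by a learner.
\end{thm}

The picture changes completely as soon as $\kappa(\C)$ may exceed $1$.

\begin{thm}\label{thm:nonsep}
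Fix $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no learner achieves $e(f)\le\frac12-\epsilon$ on all inputs with $\kappa(\C)\le1+\epsilon$ and $e^*=0$.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:nonsep}]
See Sections~\ref{app:red}--\ref{app:nonsep} of the supplementary material.
\end{proof}

Both proofs construct two additive scores $L_1$ and $L_2$ that have the same moments but disagree on a set of substantial probability. The score $L_j$ gives a good classifier provided that it never takes intermediate values. We arrange for the marginals to exclude these values when a formula $F_j$ is unsatisfiable. A good learner has to decide which score to follow, and in doing so it reveals which formula is satisfiable.

\section{Numerical Values of the Guarantees}
The table evaluates the bounds on the worst case error, in percent, for separable classes. By Theorem~\ref{thm:hard}, the last row is the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

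\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
Minimax error $e^*$ & 1 & 5 & 10 & 20 & 30 & 40\\ \hline\hline
$2e^*$ \cite{rft} & 2 & 10 & 20 & 40 & 60 & 80\\ \hline
$2e^*(1-e^*)$ (Theorem~\ref{thm:general}) & 1.98 & 9.5 & 18 & 32 & 42 & 48\\ \hline
$\Psi(e^*)$ (Theorem~\ref{thm:main}) & \textbf{1.25} & \textbf{6.22} & \textbf{12.35} & \textbf{24.29} & \textbf{35.45} & \textbf{45}\\ \hline
\end{tabular}
\end{center}

\appendix
\section*{Supplementary Material}

\section{From Moment Problems to Pairwise Classes}\label{app:red}
Let $\Omega=\prod_i\{-K_i,\ldots,K_i\}$ be a fixed integer box. Two laws of $(\bU,Y)\in\Omega\times\{-1,1\}$ \emph{match} if they have the same first and second moments. A law \emph{avoids} $B\subseteq\Omega$ if $\bU\notin B$ almost surely. An affine function $g_0$ is a \emph{regression function} if $Y-g_0(\bU)$ has mean zero and is orthogonal to every coordinate of $\bU$.

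Fix $B_1,B_2\subseteq\Omega$ and a law $\mu_0$ with rational probabilities that avoids both. Put $\Omega_0=\Omega\setminus(B_1\cup B_2)$. Given 3-CNF formulas $F_1,F_2$ on disjoint sets of variables, call $\bu\in\Omega$ \emph{allowed} if $F_j$ is satisfiable for each $j$ with $\bu\in B_j$. Call a law \emph{admissible} if it matches $\mu_0$ and $\bU$ is almost surely allowed.

\begin{lem}\label{lem:encode}
From $F_1,F_2$ one can compute in polynomial time a data set with binary features, and an affine map $\bU:\{0,1\}^d\to\Omega$, such that the pairwise class $\C$ of the data set has the following properties.
\begin{enumerate}
\item[(i)] Under every $\pr\in\C$, the law of $(\bU(\bX),Y)$ is admissible.
\item[(ii)] For each allowed $\bu$ there is a distribution $\nu_\bu$ on $\{\bx:\bU(\bx)=\bu\}$ such that the \emph{lift} of every admissible $\mu$ lies in $\C$. Here the lift draws $(\bu,Y)\sim\mu$ and then $\bX\sim\nu_\bu$. For $\bu\in\Omega_0$, the distribution $\nu_\bu$ is uniform on a list computable in polynomial time.
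\item[(iii)] If $g_0$ is a regression function of $\mu_0$, then $g_0\circ\bU$ is a least squares function of $\C$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Unary encoding.} Let $\bV$ be a random integer vector with $0\le V_i\le n_i$. Given $(\bV,Y)$, replace each $V_i$ by a uniformly random string of length $n_i$ and weight $V_i$, the strings being pairwise independent. Let $b,b'$ be distinct bits of string $i$, and let $b''$ be a bit of string $j\ne i$. The conditional means of $b$, $bb'$ and $bb''$ are
\begin{equation}\label{eq:unary}
\frac{V_i}{n_i},\qquad\frac{V_i(V_i-1)}{n_i(n_i-1)},\qquad\frac{V_iV_j}{n_in_j}.
\end{equation}
So the pairwise marginals of the bits and $Y$ depend only on the first and second moments of $(\bV,Y)$.

\emph{Features.} The feature vector is $\bx=(\bw,\bz,\bt)$. The part $\bw$ has a block of $2K_i$ bits for each $i$, and $U_i$ is the weight of this block minus $K_i$. Its total length $D$ is a constant.

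The part $\bz$ has three bits for each variable of $F_1$ and $F_2$, and their parity is the value of the variable. Each clause of $F_j$ thus becomes a function of at most nine bits, which we write as a conjunction of at most $2^9$ clauses. For each of these clauses $C$ and each $\bw^0$ with $\bU(\bw^0)\in B_j$, form the clause ``$\bw\ne\bw^0$ or $C$''. This gives polynomially many clauses $C_\ell$, each with at most $k=D+9$ literals. They all hold if and only if $\bz$ encodes a satisfying assignment of $F_j$ for each $j$ with $\bU(\bw)\in B_j$.

Let $N_\ell(\bw,\bz)$ be the number of true literals of $C_\ell$, which is an affine function. The part $\bt$ has a block $\bt_\ell$ of $k-1$ bits for each $\ell$.

\emph{The distributions $\nu_\bu$.} Let $\bu$ be allowed. Draw $\bw$ by unary encoding of the numbers $u_i+K_i$. Give the variables of $F_j$ a fixed satisfying assignment if $\bu\in B_j$, and the value zero otherwise. Draw each triple of $\bz$ uniformly among the four triples with the assigned parity. All clauses now hold, and we draw $\bt_\ell$ uniformly among the strings of weight $N_\ell-1$.

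Each block or triple is generated from a uniform seed, which is a permutation or a pair of bits. We use independent randomness for $\bw$, $\bz$ and $\bt$, and seeds that are only pairwise independent within each part. Each seed can be read from a uniform element of $\mathbb Z_q$ for a suitable constant $q$. To obtain $J$ such elements, draw $\xi_0,\ldots,\xi_{\lceil\log_2J\rceil}$ independently and uniformly from $\mathbb Z_q$, and let element $\ell\in\{0,\ldots,J-1\}$ be $\xi_0+\sum_{i\ge1}\ell_i\xi_i$, where $\ell_i$ are the binary digits of $\ell$. The difference of two elements has a coefficient $\pm1$ and does not involve $\xi_0$, so the two are independent and uniform. The sample space has polynomial size. For $\bu\in\Omega_0$ no satisfying assignment is used, so $\nu_\bu$ can be listed in polynomial time.

\emph{The data set.} Since $\mu_0$ is fixed, rational and supported over $\Omega_0$, its lift is the empirical distribution of a list, with repetitions, that is computable in polynomial time. This list is the data set.

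\emph{Proof of (ii).} Consider the lift of an admissible $\mu$. By \eqref{eq:unary}, the first and second moments of $(\bw,Y)$ do not depend on $\mu$. Given $(\bw,Y)$, the bits of $\bz$ are uniform and pairwise independent, whatever assignment they encode. Hence the first and second moments of $(\bw,\bz,Y)$ do not depend on $\mu$ either. The same then holds for $(\bV,Y)$ with $\bV=(\bw,\bz,(N_\ell-1)_\ell)$. Apply \eqref{eq:unary} to this $\bV$, treating each bit of $\bw$ and $\bz$ as a string of length one. It shows that the lifts of $\mu$ and $\mu_0$ have the same pairwise marginals.

\emph{Proof of (i).} Let $\pr\in\C$. The law of $(\bU(\bX),Y)$ matches $\mu_0$ because $\bU$ is affine. Write $|\bt_\ell|$ for the weight of $\bt_\ell$. The quadratic polynomial $(N_\ell-1-|\bt_\ell|)^2$ has mean zero on the data set, and hence under $\pr$. Thus $N_\ell\ge1$ almost surely for all $\ell$, so $\bU(\bX)$ is allowed.

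\emph{Proof of (iii).} Under the lift of $\mu_0$, the conditional mean of every feature given $(\bU,Y)$ is an affine function of $\bU$. Hence $Y-g_0(\bU)$ is orthogonal to all features and to constants, which is \eqref{eq:normal}.
\end{proof}

\begin{lem}\label{lem:criterion}
Suppose in addition that $\mu_1,\mu_2$ are rational laws matching $\mu_0$ and that $\mu_j$ avoids $B_j$. For $h:\Omega_0\to[-1,1]$, put
\[
\mathcal E_j(h)\triangleq\tfrac12\,\E_{\mu_j}\big[(1-Yh(\bU))\,\one\{\bU\in\Omega_0\}\big].
\]
Assume the following.
\begin{enumerate}
\item[(a)] Some regression function of $\mu_0$ is at most $\kappa$ in absolute value on $\Omega$.
\item[(b)] For each $j$, some rule $f_j$ on $\Omega$ has error at most $e_0$ under every law that matches $\mu_0$ and avoids $B_j$.
\item[(c)] $\mathcal E_1(h)+\mathcal E_2(h)>2e_1$ for every $h$.
\end{enumerate}
If a learner achieves $e(f)\le e_1$ on all inputs with $\kappa(\C)\le\kappa$ and $e^*\le e_0$, then $\mathrm P=\mathrm{NP}$.
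\end{lem}

\begin{proof}
Given $F_1,F_2$, let $f$ be the learner's rule on the data set of Lemma~\ref{lem:encode}. Compute $h(\bu)=\E_{\nu_\bu}[f]$ for all $\bu\in\Omega_0$, and select a formula $F_j$ for which $\mathcal E_j(h)$ is largest. This takes polynomial time.

Suppose that exactly one formula is satisfiable, say $F_2$. By (a) and (iii), $\kappa(\C)\le\kappa$. By (b) and (i), the rule $f_1\circ\bU$ shows that $e^*\le e_0$. Hence $e(f)\le e_1$. The law $\mu_1$ is admissible, so its lift lies in $\C$, and the error of $f$ under this lift is at least $\mathcal E_1(h)$. Together with (c), this gives $\mathcal E_1(h)\le e_1<\mathcal E_2(h)$, so $F_2$ is selected.

The procedure therefore selects a satisfiable formula whenever at least one of the two is satisfiable. We finish as in \cite{selman}. Given a 3-CNF formula $F$, apply the procedure to copies of $F\wedge x_1$ and $F\wedge\neg x_1$, keep the selected formula, and continue with the next variable. The final assignment satisfies $F$ if and only if $F$ is satisfiable.
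\end{proof}

\noindent{\bf Convention:} Below, a law is specified by a list of points with weights and label means. We pick a point with probability proportional to its weight, draw $Y$ with the stated mean, and multiply $(\bU,Y)$ by an independent uniform sign. All first moments then vanish, and the second moments can be computed before the sign is applied. The total weight is denoted by $Z$. A coordinate with rational values is understood to be scaled by a common denominator.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We may assume $e_1\triangleq\Psi(e_0)-\epsilon\ge0$. By continuity, there is a rational $\alpha\in(0,1)$ with $\frac{1-\alpha}2<e_0$ and $\Psi(\frac{1-\alpha}2)>e_1$. Put
\[
a=\frac{\alpha(1-\alpha)}{1+3\alpha},\quad b=1-\alpha,\quad c=\frac{4\alpha^2}{1+3\alpha},\quad s=\frac{\alpha}{1+\alpha},\quad r=\frac{1+3\alpha}{2(1+\alpha)} .
\]
Then $0<s<r<1$, and
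\begin{equation}\label{eq:abc}
a+c=\alpha,\qquad bs+cr=\alpha,\qquad bs^2+cr^2=cr,\qquad\frac{a+b}2=\Psi\Big(\frac{1-\alpha}2\Big).
\end{equation}
Let $M\ge2$ be a large integer. Take $\bU=(G,L_1,L_2)$ in the box $|G|\le1$, $|L_j|\le M^2$, and let $B_j=\{1<|L_j|<M^2\}$. Define $\mu_0$ and $\mu_1$ by the table, and obtain $\mu_2$ from $\mu_1$ by exchanging $L_1$ and $L_2$.

\begin{center}
\begin{tabular}{|c||c|c||c|c|}
\hline
$(G,L_1,L_2)$ & weight in $\mu_1$ & label mean & weight in $\mu_0$ & label mean\\ \hline
$(0,1,-1)$ & $a$ & $1$ & $a$ & $0$\\
$(s,1,1)$ & $b$ & $0$ & $b$ & $s$\\
$(r,1,1)$ & $c$ & $1$ & $c$ & $r$\\
$(0,0,M)$ & $2a/M$ & $1$ & $0$ & --\\
$(0,M^2,0)$ & $2a/M^3$ & $0$ & $2a/M^3$ & $0$\\
$(0,0,M^2)$ & $0$ & -- & $2a/M^3$ & $0$\\
$(0,0,0)$ & $0$ & -- & $2a/M-2a/M^3$ & $0$\\ \hline
\end{tabular}
\end{center}

Each law has total weight $Z=1+2a/M+2a/M^3$. The law $\mu_j$ avoids $B_j$, and $\mu_0$ avoids both sets. By \eqref{eq:abc}, all three laws satisfy, for $j=1,2$,
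\[
\E G^2=\E[YG]=\frac{cr}Z,\quad\E[GL_j]=\E[YL_j]=\frac\alpha Z,\quad\E L_j^2=\frac{1+2aM}Z,\quad\E[L_1L_2]=\frac{1-2a}Z .
\]
So they match. We verify the hypotheses of Lemma~\ref{lem:criterion}.

(a) Under $\mu_0$ we have $\E[Y\mid\bU]=G$. Hence $G$ is a regression function, and we may take $\kappa=1$.

(b) Let $f_j=L_j\,\one\{|L_j|\le1\}$. Outside $B_j$ we have $|f_j-L_j|\le L_j^2/M^2$. Every matching law that avoids $B_j$ therefore satisfies
\[
\E[Yf_j]\ge\frac1Z\Big(\alpha-\frac{1+2aM}{M^2}\Big).
\]
The right side tends to $\alpha$ as $M\to\infty$, so the error of $f_j$ is at most $e_0$ for large $M$.

(c) The points $\pm(0,1,-1)$ and $\pm(s,1,1)$ lie in $\Omega_0$. Under $\frac12(\mu_1+\mu_2)$ they have total probability $(a+b)/Z$, and the label has conditional mean zero at each of them. Hence $\mathcal E_1(h)+\mathcal E_2(h)\ge(a+b)/Z$ for every $h$. By \eqref{eq:abc}, this exceeds $2e_1$ for large $M$.

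Lemma~\ref{lem:criterion} now gives the first assertion. The statement about $5/4$ follows by taking $e_0$ small, and the one about $1/18$ by taking $e_0=1/3$. \qed

\section{Proof of Theorem~\ref{thm:nonsep}}\label{app:nonsep}
Fix an integer $k\ge1/\epsilon$. For a large integer $n\ge3$, put
\[
M=kn-1,\qquad R=(k+1)n-1,\qquad a=\frac{2(k+1)}{M-1},\qquad b=\frac{2k}{R-1}.
\]
Take $\bU=(G,L_1,L_2)$ in the box $|G|\le R+1$, $|L_j|\le R$, and let $B_j=\{|L_j|\notin\{1,R\}\}$. All points listed below have label $1$ and $G=L_1+L_2$, so we give only $(L_1,L_2)$.
\begin{itemize}
\item The law $\mu_1$ gives weights $1$, $a$, $b$ to $(1,-1)$, $(1,M)$, $(R,1)$.
\item The law $\mu_2$ is obtained from $\mu_1$ by exchanging $L_1$ and $L_2$.
\item The law $\mu_0$ gives weights $1+a-b$, $b$, $b$ to $(1,1)$, $(1,R)$, $(R,1)$.
\end{itemize}
All weights are positive since $a>b$, and each total is $Z=1+a+b$. The law $\mu_j$ avoids $B_j$, and $\mu_0$ avoids both sets. Before the random sign is applied, all three laws satisfy
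\[
Z\,\E[L_j-1]=2k,\qquad Z\,\E[L_j^2-1]=2k(k+1)n,\qquad(L_1-1)(L_2-1)=0 .
\]
So they match. Again we verify the hypotheses of Lemma~\ref{lem:criterion}.

(a) Let $\lambda=\E[YG]/\E G^2$. Then $Y-\lambda G$ is orthogonal to $G=L_1+L_2$, and by symmetry to each $L_j$. Hence $\lambda G$ is a regression function. Under $\mu_1$ we have $YG\in\{0,M+1,R+1\}$, so $0\le\lambda\le1/(M+1)$. On the box, therefore, $|\lambda G|\le\frac{R+1}{M+1}=1+\frac1k\le1+\epsilon$.

(b) Outside $B_j$ we have $|L_j|=(L_j^2+R)/(R+1)$. So under every matching law that avoids $B_j$, the mean of $|L_j|-YL_j$ is the same as under $\mu_0$, namely zero. Since $L_j\ne0$, it follows that $Y=\operatorname{sign}(L_j)$ almost surely. We may thus take $e_0=0$.

(c) The two points with $(L_1,L_2)=\pm(1,-1)$ and $G=0$ lie in $\Omega_0$. Under $\frac12(\mu_1+\mu_2)$ they have total probability $1/Z$, and the label has conditional mean zero at each. Hence $\mathcal E_1(h)+\mathcal E_2(h)\ge1/Z$, which exceeds $1-2\epsilon$ for large $n$. \qed

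\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
(a) The function $\E_\pr(Y-f)^2$ is continuous, convex in $f$ and linear in $\pr$, and both arguments range over compact convex sets. By the minimax theorem \cite{sion}, the maximum and minimum in \eqref{eq:theta} can be exchanged, so $\max_\pr\E_\pr(Y-g)^2=4\theta$. In particular $g$ minimizes the squared loss under $\widetilde\pr$, and so equals the conditional mean on its support.

Inequality \eqref{eq:scalar} with $\sigma=0$ gives $1-Y\phi(g)\le(Y-g)^2$, and hence $e(\phi\circ g)\le2\theta$. For a minimax rule $f^*$ we have $0\le1-2e^*\le\E_{\widetilde\pr}[f^*g]\le(\E_{\widetilde\pr}\,g^2)^{1/2}=\sqrt{1-4\theta}$. Squaring gives $\theta\le e^*(1-e^*)$.

\smallskip
(b) Let $\epsilon=1/K$ for a large integer $K$, and put $\omega=1-(1-\epsilon)^2$ and $\delta=\epsilon^2$. Take $\bU=(G,L,H)$ and define two laws by the table. A row with $H=\pm1$ stands for two points that share the stated weight equally.

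\begin{center}
\begin{tabular}{|c||c|c||c|c|}
\hline
$(G,L,H)$ & weight in $\mu_0$ & label mean & weight in $\mu_1$ & label mean\\ \hline
$(0,1,0)$ & $\delta$ & $0$ & $\omega+\delta$ & $\omega/(\omega+\delta)$\\
$(1-\epsilon,0,0)$ & $1$ & $1-\epsilon$ & $0$ & --\\
$(1,0,0)$ & $0$ & -- & $1+\omega$ & $1$\\
$(1,1,0)$ & $2\omega$ & $1$ & $0$ & --\\
$(2,0,\pm1)$ & $\omega$ & $1$ & $0$ & --\\
$(2,1,\pm1)$ & $0$ & -- & $\omega$ & $1$\\ \hline
\end{tabular}
\end{center}

Both laws have $Z=1+3\omega+\delta$. Under both, $H$ is orthogonal to $G$, $L$ and $Y$, and
\[
Z\,\E\big[G^2,\;L^2,\;H^2,\;GL,\;YG,\;YL\big]=\big(1+5\omega,\;2\omega+\delta,\;\omega,\;2\omega,\;1+3\omega,\;2\omega\big).
\]
So they match. Let $A$ consist of the listed points and their negatives. Apply Lemma~\ref{lem:encode} with a box $\Omega\supseteq A$, with $B_1=\Omega\setminus A$ and $B_2=\emptyset$, and with unsatisfiable formulas. The resulting class $\C$ contains the lifts of $\mu_0$ and $\mu_1$, and $\bU\in A$ almost surely under each of its members.

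Let $g$ be $G$ clipped to $[-1,1]$, and let $\widetilde\pr$ be the lift of $\mu_0$, so that $\E_{\widetilde\pr}[Y\mid\bX]=g$. On $A$ we have $(Y-g)^2\le(Y-G)^2-H^2$, with equality almost surely under $\widetilde\pr$. The mean of the right side is constant on $\C$. Hence $\E_\pr(Y-g)^2\le\E_{\widetilde\pr}(Y-g)^2$ for all $\pr\in\C$, and $\widetilde\pr$ is a maximizer of \eqref{eq:theta}.

Let $f$ be a function of $g$ on the support of $\widetilde\pr$. Then $f$ takes a single value on the supports of $\nu_{(0,1,0)}$ and $\nu_{(0,-1,0)}$. Under $\mu_1$, the label has mean zero on the event $\bU=\pm(0,1,0)$. Testing $f$ on the lift of $\mu_1$ therefore gives $e(f)\ge\omega/(2Z)$.

To bound $e^*$, let $T=G/(1-\epsilon)+L$. On $A$ we have $|T|=|G|/(1-\epsilon)+L^2\ge1$ and $|G|\le G^2-2H^2+\epsilon(1-\epsilon)$. For every $\pr\in\C$, it follows that
\[
2\,\pr\big(Y\ne\operatorname{sign}T\big)\le\E\big[|T|-YT\big]\le\frac{\E[G^2-2H^2-YG]}{1-\epsilon}+\epsilon+\E[L^2-YL]=\epsilon+\frac\delta Z .
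\]
Thus $e^*\le(\epsilon+\epsilon^2)/2$, while $e(f)\ge(2\epsilon-\epsilon^2)/(2Z)$. The ratio of these two bounds tends to $2$ as $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:renyi}}\label{app:renyi}
Let $\psi(t)=2t/(1+t^2)$ and $c=1.276$. For $|t|\le1$ we have $2t-\psi(t)=2t^3/(1+t^2)\le t^2$. On $[0,1]$ the function $\psi$ is concave, and its tangent at $1/2$ gives $\psi(x)-x^2\le0.32+0.96x-x^2\le0.5504\le2c-2$. These two facts imply
\[
1-\psi(t)+t-t^2\le\min\{1-t,\;2c-1+t\}=c-|t+c-1|,\qquad|t|\le1 .
\]
Set $t=Yg(\bX)$, take expectations, and use \eqref{eq:mix} with $\tau=c-1$. The result is $2e(\psi\circ g)\le c-c\alpha=2ce^*$.

For the lower bound, take $\bU=(G,L)$ in the box $|G|\le2$, $|L|\le1$. Let $\mu_0$ give the points $(0,1)$, $(1,1)$, $(2,1)$ the labels $1$, $-1$, $1$ and the weights $\frac{3n}{4n+1}$, $1$, $n$. Then $\lambda G$ with $\lambda=\frac{2n-1}{4n+1}<\frac12$ is a regression function. Lemma~\ref{lem:encode} with $B_1=B_2=\emptyset$ gives a separable class, on which the rule $L$ has error $1/Z$ throughout. So $e^*\le1/Z$. Under the lift of $\mu_0$, every least squares function equals $\lambda G$ almost surely, and the R\'enyi classifier has error at least
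\[
\frac1Z\Big(\frac{3n}{2(4n+1)}+\frac{1+\psi(\lambda)}2\Big).
\]
As $n\to\infty$, the expression in parentheses tends to $\frac38+\frac9{10}=1.275$. \qed

\end{document}
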